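# Economic MPC with Non-Monotonic Lyapunov Constraints: A Resonance Law for the Price of the Decrease Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Economic MPC can be stabilized by forcing a Lyapunov function of the state to decrease over every window of $m$ steps. This paper determines the price of that constraint, defined as the least excess cost per step over long transients. The system is assumed to be controllable and strictly dissipative with respect to an optimal regime on which the Lyapunov function is an observable output. The price then equals the excess cost of the best $m$-periodic orbit up to $o(1/m)$, and up to a factor $1+O(1/m)$ for smooth nondegenerate regimes. Its dependence on $m$ is therefore arithmetic. For a regime of period $p$, it vanishes if $p$ divides $m$ and has order $1/m$ otherwise. For a nondegenerate invariant circle with irrational rotation number $\alpha$, it is asymptotic to a constant times $\operatorname{dist}(m\alpha,\mathbb Z)^2/m^2$. Decrease conditions based on weighted averages have exactly the price of the window given by the greatest common divisor of their lags. Comparing with the window maximum is cheaper: on such a circle, the price has order $m^{-5}$ if $\alpha$ is badly approximable and the Lyapunov function has a single nondegenerate peak.

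## I. Introduction

Economic model predictive control (MPC) is used for buildings and process plants because it optimizes energy or money directly. The operator usually also wants the state to reach a set-point. The two goals agree when the system is strictly dissipative with respect to that set-point [2]. They conflict when it is cheaper to keep the plant moving. Dissipativity theory has been extended to periodic and more general optimal regimes [3]–[6], but it then gives convergence to the regime instead of the set-point.

Convergence to the set-point can be enforced by a Lyapunov constraint [7], [8]. Since a decrease at every step obstructs oscillation, Wang and Hu [1] proposed to ask only for
$$V(x_{t+m})\le V(x_t)-\rho(x_t),\qquad t\ge0, \tag{1}$$
with $\rho$ positive definite. They proved convergence and an asymptotic average cost bound that does not involve $m$. Their simulations with $m=1,4,8$ suggest that a longer window saves more energy. Related conditions use finite-step decrease [9], [10], weighted averages [11], [12], or the maximum of recent values [13].

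This paper asks how much such a condition costs, whichever controller enforces it. To separate the effect of non-monotonicity from that of convergence speed, the transient may be arbitrarily slow. Let $\Delta_m$ be the least excess cost per step under the $m$-step condition, and let $P_m$ be that of the best $m$-periodic orbit. The results are as follows.

1. Under continuity and compactness alone, a condition based on a strictly increasing mean has price $\Delta_d$, where $d$ is the greatest common divisor of its lags (Theorem 1).
2. Under strict dissipativity with respect to an optimal regime, controllability and observability, $\Delta_m=P_m-o(1/m)$. With smoothness and nondegeneracy, $\Delta_m\le P_m\le(1+C/m)\Delta_m$. Both follow from a finite-time bound for every trajectory satisfying (1) (Theorem 2).
3. Under these respective assumptions, the exact asymptotics of $\Delta_m$ are found for periodic and quasi-periodic regimes (Theorems 3 and 4). Increasing $m$ by one can multiply the price by an arbitrarily large factor.
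4. The window maximum is the cheapest condition based on a mean of past values. For a nondegenerate circle with badly approximable rotation number and a single nondegenerate peak of $V$, its price has order $m^{-5}$ (Theorem 5). Under (1), the order is $m^{-2}$ for typical windows and $m^{-4}$ for the best ones.

Earlier $m$-dependent performance bounds [14] concern positive definite costs. In [3] and [5], the parity of the prediction horizon can trap a particular controller, which a change of objective repairs. The obstruction here applies to all controllers. Periodicity is imposed explicitly in [15], whereas here it emerges from a stability constraint. The proofs borrow stationary measures from ergodic optimization [20] and delay coordinates from [16], [17]. The laws for $P_m$ resemble the defect and elastic energies of Aubry–Mather theory [18], [19].

Throughout, $V$ is a function of the state and the condition holds along the closed loop. This is the design goal stated in [1]. The algorithm of [1] implements it with a function of the predicted inputs and additional slack, and is not analyzed here.

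Section II states the problem. Section III reduces it to periodic operation, Section IV derives the resonance laws, and Section V treats the window maximum. Section VI gives a stabilizing MPC implementation. Section VII contains examples, and Section VIII concludes.

The norm $\|\cdot\|$ is Euclidean, $\|\eta\|_G^2=\eta^TG\eta$, and $\langle a\rangle$ is the distance from $a$ to the nearest integer. Write $z_t=(x_t,u_t)$ and $V_t=V(x_t)$. Positive constants $c,C$ may change between lines. They never depend on $m$, on the duration $T$, or on the trajectory.

## II. Preliminaries and problem statement

Consider the system
$$x_{t+1}=f(z_t),\qquad z_t\in Z:=\{(x,u)\in X\times U: f(x,u)\in X\},$$
with economic stage cost $l_e$ and set-point $(x_s,u_s)\in Z$, which is a steady state.

**A1.** The sets $X,U$ are compact, the functions $f,l_e,V$ are continuous, and $V$ is positive definite with respect to $x_s$.

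Let $K$ be a finite nonempty set of positive integer lags. A *mean* is a continuous nondecreasing function $F:\mathbb R_+^K\to\mathbb R_+$ with $F(v,\dots,v)=v$. It is *strict* if it is strictly increasing in every argument. The following tests are considered:
$$V_t\le V_{t-m}, \tag{2}$$
$$V_t\le F\big((V_{t-k})_{k\in K}\big), \tag{3}$$
$$F\big((V_{t+k})_{k\in K}\big)\le V_t, \tag{4}$$
$$V_t\le\max_{1\le k\le m}V_{t-k}. \tag{5}$$
A trajectory *passes* a test if the inequality holds whenever its terms are defined. The decrease term of (1) has been dropped, so every lower bound also applies when it is present. Section VI restores it.

Let $J_T$ be the minimum of $\sum_{t<T}l_e(z_t)$ over all infinite trajectories passing a given test, with free initial state. Let $g^*$ be the limit of $J_T/T$ when no test is imposed. The *price* of a test is
$$\lim_{T\to\infty}J_T/T-g^*.$$
The limits exist by Lemma 1 below. The prices of (2) and (5) are denoted by $\Delta_m$ and $\Delta_m^{\max}$. Define also
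$$P_m=\min\Big\{\frac1m\sum_{t<m}l_e(z_t)-g^*:\ z\text{ is a trajectory with }z_{t+m}=z_t\Big\}.$$
An $m$-periodic trajectory passes (2), so $\Delta_m\le P_m$.

The remaining assumptions are used only where stated.

**A2.** There is a continuous $\lambda:X\to\mathbb R$ such that the rotated cost
$$L(x,u)=l_e(x,u)-g^*+\lambda(x)-\lambda(f(x,u))$$
is nonnegative on $Z$. Its zero set $M$ is the graph of a continuous feedback $\psi$ on a compact set $S\subseteq X$. The map $R(s)=f(s,\psi(s))$ sends $S$ into itself.

This is strict dissipativity with respect to the regime $M$, which need not contain the set-point. Trajectories in $M$ are called *optimal motions*. Write $L_t=L(z_t)$.

**A3.** There is $D\ge1$ such that any $a\in X$ can be steered to any $b\in X$ in exactly $D$ steps. For each $r>0$ there is $r'>0$ such that, if $s\in S$ and $\|a-s\|+\|b-R^Ds\|\le r'$, the steering can stay within $r$ of the optimal motion from $s$.

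**A4.** The map $s\mapsto\big(V(s),V(Rs),\dots,V(R^{D-1}s)\big)$ is injective on $S$.

**A5.** The regime is smooth and nondegenerate in the following sense.

- The functions $f,V$ are $C^2$, and $L$ is $C^2$ near $M\subset\operatorname{int}(X\times U)$.
- The set $S$ is a $C^2$ submanifold without boundary, and $\psi$ is $C^2$.
- The bound $L(z)\ge c\operatorname{dist}(z,M)^2$ holds on $Z$.
- The linearization along every optimal motion is reachable in $D$ steps.
- The map in A4 is an immersion.

The number $D$ may be replaced by any multiple of itself. For a periodic orbit, A4 then says that $V$ has the same least period as the orbit. If $R$ is a diffeomorphism of a compact manifold without periodic points, the map in A4 is an embedding for generic smooth $V$ once $D>2\dim S$ [16], [17].

## III. Lyapunov-based constraints and periodic operation

### A. Tests based on means

The first lemma is a standard fact of ergodic optimization.

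**Lemma 1.** Suppose A1 holds. With any of the tests, or with none, $J_T/T$ converges to the minimum of $\mathbb E\,l_e(z_0)$ over stationary random trajectories $(z_t)_{t\in\mathbb Z}$ that pass the test almost surely. Under A2, the price is the minimum of $\mathbb EL_0$ over the same class.

**Proof of Lemma 1:** Every such stationary trajectory gives $J_T\le T\,\mathbb E\,l_e(z_0)$.

Conversely, the one-sided trajectories passing the test form a compact set that the time shift maps into itself. Take the uniform distribution on the first $T$ shifts of a minimizer for $J_T$. Along a suitable subsequence, these distributions converge weakly to a shift-invariant law with mean cost $\liminf J_T/T$. This law extends to negative times by stationarity. Finally, the storage terms in $L$ cancel in expectation. $\Box$

**Theorem 1.** Suppose A1 holds, and let $d=\gcd K$ and $m=\max K$.

(i) If $F$ is a strict mean, a stationary trajectory passes (3) if and only if $V_{t+d}=V_t$ almost surely for all $t$. The same holds for (4). Both tests therefore have price $\Delta_d$.

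(ii) For every mean $F$, the price of (3) is at least $\Delta_m^{\max}$.

**Proof of Theorem 1:** (i) A $d$-periodic sequence passes both tests with equality. Conversely, let a stationary trajectory pass (3), and put
$$W_t=\max\{V_{t-j}:0\le j<m,\ d\mid j\}.$$
The test gives $V_{t+d}\le W_t$, hence $W_{t+d}\le W_t$. These two bounded variables have the same law, so they are equal almost surely.

Fix a residue class modulo $d$. On it, $W_t$ equals some number $w$. Thus $V_t\le w$ on the class, with equality at arbitrarily large times. If $V_t=w$, strictness of $F$ forces $V_{t-k}=w$ for every $k\in K$. By iteration, this holds for every finite sum $k$ of elements of $K$. All sufficiently large multiples of $d$ are such sums, so $V$ equals $w$ on the whole class.

For (4), apply the same argument to $-V_{-t}$ and $-F(-\,\cdot\,)$. The $d$-step test is the case $K=\{d\}$, so Lemma 1 gives the equality of prices.

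(ii) A mean never exceeds the maximum of its arguments, so (3) implies (5). $\Box$

In particular, an average with positive weights on two consecutive lags has exactly the price of monotonic decrease, however long its window is.

### B. The crossover lemma

Theorem 1 makes the scalar sequence $V_t$ periodic. A controlled system can keep one output periodic while its state is not, so a further argument is needed. Along a trajectory, let $d_t=\operatorname{dist}(z_t,M)$, and let $(s_t,\psi(s_t))$ be a nearest point of $M$.

**Lemma 2.** Suppose A1–A5 hold.

(i) Along every trajectory,
$$cd_t^2\le L_t\le Cd_t^2,\qquad |V_t-V(s_t)|+\|x_{t+1}-Rs_t\|\le Cd_t,$$
$$\|s_{t+1}-Rs_t\|\le C(d_t+d_{t+1}), \tag{6}$$
$$\|x_{t+k}-R^ks_t\|\le C\sum_{j<D}d_{t+j},\qquad 0\le k\le D. \tag{7}$$

(ii) There is $r_0>0$ with the following property. If $s\in S$ and $r:=\|a-s\|+\|b-R^Ds\|\le r_0$, then $a$ can be steered to $b$ in $D$ steps within $Cr$ of the optimal motion from $s$. The total rotated cost is at most $Cr^2$.

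**Proof of Lemma 2:** (i) The function $L$ and its gradient vanish on $M$, which gives the upper bound on $L_t$. The lower bound is part of A5. The other estimates follow from the Lipschitz continuity of $V$, $f$ and $R$, with induction on $k$ for (7).

(ii) Along an optimal motion, the derivative of the final state with respect to the $D$ inputs is surjective. The implicit function theorem gives an input correction of size at most $Cr$, uniformly over the compact set $S$. The corrected trajectory is admissible because $M$ is interior. Its cost is bounded by (i). $\Box$

For two $D$-step trajectories, define
$$e(z,z')=\sum_{k<D}\Big[L(z_k)+L(z'_k)+\big(V(x_k)-V(x'_k)\big)^2\Big].$$
When this quantity is small, it is cheap to cross from one trajectory to the other.

**Lemma 3.** Suppose A1–A4 hold. For every $\varepsilon>0$ there is $C$ such that, for all $z,z'$, the state $x'_0$ can be steered to $x_D$ in $D$ steps with total rotated cost at most $\varepsilon+Ce(z,z')$. If A5 also holds, one may take $\varepsilon=0$.

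**Proof of Lemma 3:** By A3, some steering costs at most $B:=D\max_ZL$. Hence it suffices to treat $e(z,z')<e_0$ for a fixed $e_0>0$.

If $e(z,z')=0$, both trajectories are optimal motions, and they coincide by A4. The set of pairs $(z,z')$ is compact. Therefore, given $r'>0$, a small enough $e_0$ ensures that
$$\|x'_0-s\|+\|x_D-R^Ds\|\le r'$$
for some $s\in S$. By A3 and the continuity of $L$, the steering costs at most $\varepsilon$ when $r'$ is small.

Under A5, the map in A4 is an embedding of a compact manifold, so its inverse is Lipschitz. By (7), its values at $s_0$ and $s'_0$ differ by at most $C\sqrt e$. Thus $\|s_0-s'_0\|\le C\sqrt e$. A second use of (7) gives
$$\|x'_0-s_0\|+\|x_D-R^Ds_0\|\le C\sqrt e.$$
Lemma 2(ii) now bounds the cost by $Ce$. $\Box$

### C. The price of the $m$-step constraint

**Theorem 2.** Suppose A1–A4 hold. For every $\varepsilon>0$ there is $C$ such that, for all $m\ge D$ and $T\ge1$, every trajectory passing (2) satisfies
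$$\sum_{t<T}\big(l_e(z_t)-g^*\big)\ \ge\ \frac{mP_m-\varepsilon}{m+C}\,T-C. \tag{8}$$
Consequently, $0\le P_m-\Delta_m=o(1/m)$. If A5 also holds, then (8) is true with $\varepsilon=0$, and
$$\Delta_m\le P_m\le\Big(1+\frac Cm\Big)\Delta_m,\qquad m\ge D. \tag{9}$$

**Proof of Theorem 2:** The storage terms cancel over a period, so $mP_m$ is the least total rotated cost of a closed $m$-step trajectory. Following an optimal motion for $m-D$ steps and returning by A3 shows that $mP_m\le B$.

Fix $t\ge0$. Apply Lemma 3, with constant $C_0\ge1$, to the pieces of the given trajectory that start at $t$ and $t+m$. This steers $x_{t+m}$ to $x_{t+D}$. Continuing with $z_{t+D},\dots,z_{t+m-1}$ closes a loop of length $m$. Hence
$$mP_m\le\varepsilon+\sum_{j<m}L_{t+j}+C_0\sum_{k<D}\Big[L_{t+k}+L_{t+m+k}+(V_{t+k}-V_{t+m+k})^2\Big]. \tag{10}$$

Let $\bar V=\max_XV$. The differences $V_t-V_{t+m}$ lie in $[0,\bar V]$ and telescope, so
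$$\sum_{t\ge0}(V_t-V_{t+m})^2\le m\bar V^2.$$
Suppose $mP_m\ge\varepsilon$. Summing (10) over $0\le t<T-m-D$ gives
$$(T-m-D)(mP_m-\varepsilon)\le(m+2C_0D)\sum_{t<T}L_t+C_0Dm\bar V^2.$$
This also holds for $T\le m+D$, when the left side is nonpositive. Since $mP_m\le B$, it follows that
$$\sum_{t<T}L_t\ge\frac{mP_m-\varepsilon}{m+2C_0D}\,T-B-C_0D\bar V^2.$$
The left side of (8) differs from $\sum_{t<T}L_t$ by at most $2\max_X|\lambda|$, which proves (8). If $mP_m<\varepsilon$, then (8) follows from $L\ge0$.

Letting $T\to\infty$ yields $mP_m\le\varepsilon+(m+C)\Delta_m$. Together with $\Delta_m\le P_m\le B/m$, this proves the remaining claims. $\Box$

The error in (9) is relative. This matters below, where $P_m$ can be far smaller than $1/m$.

## IV. Dependence on the window length

### A. Periodic optimal regimes

**Theorem 3.** Suppose A1–A4 hold and $S$ is a single orbit of least period $p$. Then $\Delta_m=0$ if and only if $p$ divides $m$. There are constants $\kappa_1,\dots,\kappa_{p-1}>0$ such that
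$$\Delta_m=\frac{\kappa_r+o(1)}m\qquad\text{as }m\to\infty,\quad m\equiv r\pmod p.$$

**Proof of Theorem 3:** If $p\mid m$, then $P_m=0$. If $\Delta_m=0$, the stationary minimizer of Lemma 1 lies in $M$. Its values $V_t$ are $m$-periodic by Theorem 1. Then A4 gives $R^ms=s$ for some $s\in S$, so $p\mid m$.

By Theorem 2, it remains to study $mP_m$. An optimal $m$-periodic orbit has total rotated cost at most $B$. It therefore contains $2D$ consecutive steps of cost at most $2DB/m$. As $m\to\infty$, this piece approaches an optimal motion. Two applications of A3 reroute it exactly through a point of $S$, at extra cost $o(1)$. Any number of laps of $M$ can be inserted there at no rotated cost. Thus
$$\sup_{j\ge0}\,(m+jp)P_{m+jp}\le mP_m+o(1).$$
On each residue class the upper limit is at most the lower limit, so a limit $\kappa_r$ exists.

If $\kappa_r=0$, the optimal orbits approach $M$ uniformly along that class. Since $S$ is finite, they eventually satisfy $s_{t+1}=Rs_t$ at every step. This forces $p\mid m$. $\Box$

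It follows that $\Delta_m\le\Delta_{m'}$ for all systems exactly when $m'$ divides $m$. Sufficiency comes from Theorem 1. For necessity, take $x^+=u$ on an interval, and let $l_e$ be the squared distance to an $m'$-cycle with distinct values of $V$.

### B. Quasi-periodic optimal regimes

**A6.** There is a $C^2$ embedding $\phi$ of the torus $\mathbb R^\nu/\mathbb Z^\nu$, $\nu\ge1$, onto $S$ such that $R\phi(\theta)=\phi(\theta+\alpha)$. The numbers $1,\alpha_1,\dots,\alpha_\nu$ are rationally independent.

Define phases by $s_t=\phi(\theta_t)$. Rotation is an isometry, so (6) gives the following estimate, with $C$ independent of $t$:
$$\operatorname{dist}(\theta_t,\theta_0+t\alpha)\le C\sum_{j\le t}d_j\le C\Big((t+1)\sum_{j\le t}L_j\Big)^{1/2}. \tag{11}$$
For $N\ge D$, let $E_N(\theta,\eta)$ be the least total rotated cost of steering $\phi(\theta)$ to $\phi(\theta+N\alpha+\eta)$ in $N$ steps.

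**Lemma 4.** Suppose A1–A6 hold. For each $N\ge D$ there is a continuous positive definite matrix function $H_N$ such that, uniformly in $\theta$,
$$E_N(\theta,\eta)=\eta^TH_N(\theta)^{-1}\eta+o(\|\eta\|^2)\qquad\text{as }\eta\to0. \tag{12}$$
Let $\bar H_N=\int H_N(\theta)\,d\theta$. Then $\bar H_N/N$ converges to a positive definite matrix $H$, and $\bar H_N/N\preceq H$.

**Proof of Lemma 4:** Start at $\phi(\theta)$, and let $w$ be the deviation of the $N$ inputs from those of the optimal motion. Iterating (6) shows that the total rotated cost is at least $c_N\|w\|^2$. Its Hessian at $w=0$ is therefore positive definite. Lemma 2(ii) gives $E_N\le C\|\eta\|^2$, so minimizers satisfy $w=O(\|\eta\|)$.

The endpoint constraint has a surjective derivative in $w$. Hence a feasible $w=O(\|\eta\|)$ is within $O(\|\eta\|^2)$ of a solution of the linearized constraint, and conversely. Up to $o(\|\eta\|^2)$, the value $E_N$ is thus the minimum of the quadratic part of the cost subject to
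$$\delta x_N=\phi'(\theta+N\alpha)\eta.$$
This minimum is a quadratic form in $\eta$ that depends continuously on $\theta$. It is positive definite because $\phi'$ is injective. Compactness makes the error uniform, which proves (12).

For positive definite matrices $A_j$,
$$\min_{\sum_j\eta_j=\eta}\ \sum_j\eta_j^TA_j^{-1}\eta_j=\eta^T\Big(\sum_jA_j\Big)^{-1}\eta. \tag{13}$$
Concatenating two steerings and using (12) and (13) gives
$$H_{N+N'}(\theta)\succeq H_N(\theta)+H_{N'}(\theta+N\alpha).$$
So $\bar H_N$ is superadditive. For small $\eta$, (11) gives $\|\eta\|^2\le CN\,E_N(\theta,\eta)$, and hence $H_N\preceq CNI$. Fekete's lemma, applied to each scalar sequence $\xi^T\bar H_N\xi$, completes the proof. $\Box$

**Theorem 4.** Suppose A1–A6 hold, and let $G=H^{-1}$. Then, as $m\to\infty$,
$$\Delta_m=\frac{1+o(1)}{m^2}\,\min_{j\in\mathbb Z^\nu}\|m\alpha-j\|_G^2. \tag{14}$$
For a circle, $\Delta_m=(G+o(1))\langle m\alpha\rangle^2/m^2$.

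**Proof of Theorem 4:** By (9), it suffices to prove (14) for $P_m$. Fix $N\ge2D$ and let $m\to\infty$.

Both bounds use the following fact. Consider sequences on the torus whose lengths tend to infinity and whose increments tend uniformly to $\alpha$, or to $N\alpha$. Every weak limit of their empirical measures is invariant under the corresponding rotation. By A6, it is Lebesgue measure. Hence the averages of $H_N$ along these sequences tend to $\bar H_N$.

*Upper bound.* Choose $\eta\in\mathbb Z^\nu-m\alpha$ of least $G$-norm. These vectors are bounded in $m$. Put $J=\lfloor m/N\rfloor$ and $\vartheta_0=0$, and define
$$\eta_j=\frac1JH_N(\vartheta_j)\bar H_N^{-1}\eta,\qquad \vartheta_{j+1}=\vartheta_j+N\alpha+\eta_j,\qquad 0\le j<J.$$
The fact above gives
$$\sum_j\eta_j=\eta+o(\|\eta\|),\qquad \sum_j\eta_j^TH_N(\vartheta_j)^{-1}\eta_j=\frac{1+o(1)}J\,\eta^T\bar H_N^{-1}\eta.$$
Spread the remainder $\eta-\sum_j\eta_j$ equally over the $\eta_j$. This moves all phases by $o(1)$ and changes the last sum by a factor $1+o(1)$.

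Perform the $J$ resulting phase shifts at the costs (12), and then follow $M$ for $m-JN$ steps. The total phase advance $m\alpha+\eta$ is integral, so the trajectory closes. Thus
$$m^2P_m\le(1+o(1))\,\eta^T(\bar H_N/N)^{-1}\eta. \tag{15}$$

*Lower bound.* Take an optimal $m$-periodic orbit and choose its phases periodically. By (15), its total rotated cost tends to zero, so $\max_td_t\to0$. Let $\zeta_t\in\mathbb R^\nu$ be the small representative of $\theta_{t+1}-\theta_t-\alpha$, and set
$$\eta'=\sum_{t<m}\zeta_t\in\mathbb Z^\nu-m\alpha,\qquad \eta'_t=\sum_{j<N}\zeta_{t+j}.$$
Then $\max_t\|\eta'_t\|\to0$ and $\sum_{t<m}\eta'_t=N\eta'$.

For each $t$, reroute the first and last $D$ steps between times $t$ and $t+N$, so that this piece starts at $s_t$ and ends at $s_{t+N}$. Lemma 2 gives
$$E_N(\theta_t,\eta'_t)\le\sum_{j<N}L_{t+j}+C\sum_{j=0}^D\big(L_{t+j}+L_{t+N-j}\big),$$
with $C$ independent of $N$. Sum over one period and apply (12) and (13):
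$$(N+C)\,mP_m\ge(1-o(1))\,N^2\,\eta'^T\Big(\sum_{t<m}H_N(\theta_t)\Big)^{-1}\eta'.$$
The sum of matrices equals $m(\bar H_N+o(1))$, and $(\bar H_N/N)^{-1}\succeq G$. Therefore
$$m^2P_m\ge(1-o(1))\,\frac N{N+C}\,\|\eta'\|_G^2. \tag{16}$$
Since $\|\eta'\|_G\ge\|\eta\|_G$, letting $N\to\infty$ in (15) and (16) proves the claim. $\Box$

On a circle, $\langle m\alpha\rangle\ge1/4$ for half of all windows, in the sense of density. Their price has order $m^{-2}$. At the continued fraction denominators of $\alpha$, the price is $O(m^{-4})$. No window is free of cost, and $\limsup_m\Delta_{m+1}/\Delta_m=\infty$.

## V. The window maximum

By Theorem 1(ii), no test of the form (3) with lags at most $m$ is cheaper than (5). Moreover, $\Delta_m^{\max}$ is nonincreasing in $m$, so this test does not have to be matched to the plant.

**Theorem 5.** (i) Under the assumptions of Theorem 3, $\Delta_m^{\max}=0$ for all $m\ge p$.

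(ii) Suppose A1–A6 hold with $\nu=1$. Let $v=V\circ\phi$ have a unique maximizer $\theta^*$, with $v''(\theta^*)<0$ and $\nabla V(\phi(\theta^*))\ne0$. Suppose $\langle q\alpha\rangle\ge\gamma q^{-\tau}$ for all integers $q\ge1$, where $\gamma>0$ and $\tau\ge1$. Then, for all large $m$,
$$c\,m^{-1-4\tau}\le\Delta_m^{\max}\le C\,m^{-5/\tau}.$$
In particular, the price has exact order $m^{-5}$ if $\alpha$ is badly approximable, that is, if $\tau=1$.

**Proof of Theorem 5:** (i) On the optimal orbit, $V_t=V_{t-p}$.

(ii) Shift the phase so that $\theta^*=0$.

*Upper bound.* Dirichlet's theorem gives a reduced fraction $a/q$ with $q\le m$ and $|q\alpha-a|<1/m$. The hypothesis implies $q>(\gamma m)^{1/\tau}$. Any $q$ consecutive phases of an optimal motion lie within $1/m$ of the points of a grid with spacing $1/q$. Hence every window of $m$ steps contains a visit to $[-h,h]$, where $h=2/q\le Cm^{-1/\tau}$.

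For large $m$, these visits are more than $2D$ steps apart. During the $D$ steps before and after a visit, $v\le v(0)-c$, because $\alpha$ is irrational and the maximizer is unique. At the visit itself, $v\ge v(0)-Ch^2$. As $\nabla V\ne0$, some state within $Ch^2$ of the visited one has $V=v(0)$. Use Lemma 2(ii) twice to pass through that state and return to the optimal motion. This costs at most $Ch^4$.

After this change at every visit, $V_t\le v(0)$ always, with equality in every window. Thus (5) holds. The visits have frequency $2h$, so $\Delta_m^{\max}\le Ch^5$.

*Lower bound.* Let a stationary trajectory pass (5). Its window maximum is nonincreasing, and so equals a time-independent value $w$ almost surely. Hence $V_t\le w$ always, with equality at three distinct times in $[0,3m)$. Put
$$e=\Big(\sum_{t<3m}L_t\Big)^{1/2},\qquad \delta=\gamma(3m)^{-\tau}.$$
It suffices to prove $e\ge c\delta^2$, since this gives $3m\,\mathbb EL_0\ge c\delta^4$. Assume therefore that $e\le\delta^2$.

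By (11), all phases in this interval are within $C\sqrt m\,e\le\delta/4$ of $\theta_0+t\alpha$ for large $m$. The phases at the three times are thus pairwise at least $\delta/2$ apart. At each of them, $|v(\theta_t)-w|\le Ce$.

The phases $\theta_0,\dots,\theta_{3m-1}$ become uniformly dense, and all satisfy $v(\theta_t)\le w+Ce$. So $w\ge v(0)-o(1)$. For large $m$, the three phases therefore lie in a fixed arc around $0$ on which $v''\le-c$. By strong concavity, the value of $v$ at the middle phase exceeds the smaller outer value by at least $c\delta^2/8$. The three values differ by at most $2Ce$, which proves the claim. $\Box$

Almost every $\alpha$ satisfies the hypothesis for every $\tau>1$. For those rotation numbers, $\Delta_m^{\max}=m^{-5+o(1)}$.

## VI. Recursive feasibility and stability

This section restores strict decrease. Let $F_t(V)$ denote the right side of (2) or (5), and consider
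$$V_t\le(1-\beta)F_t(V),\qquad t\ge m, \tag{17}$$
with $\beta\in(0,1)$. For (2), this is (1) with $\rho=\beta V$. In both cases the window maximum contracts by $1-\beta$ every $m$ steps, so $x_t\to x_s$.

Given a reference trajectory $z'$ satisfying (17), the MPC problem at time $t$ is
$$\begin{aligned}
\min\ &\sum_{j=t}^{t+N-1}l_e(z_j)\\
\text{s.t. }&\text{the dynamics and constraints of Section II},\\
&\text{(17) at the times }t+1,\dots,t+N\text{ that are at least }m,\\
&x_{t+N}=x'_{t+N},\\
&V_j\ge V(x'_j)\ \text{ for }t+N-m<j<t+N,\ j\ge0.
\end{aligned}\tag{18}$$
Values with index at most $t$ are the measured ones, and the first input is applied.

**Theorem 6.** Suppose A1 holds, $f$ and $V$ are $C^1$, and an admissible feedback $\mu$ satisfies $V(f(x,\mu(x)))\le\rho_0V(x)$ on $X$, with $\rho_0<1$. Let $\hat z$ pass (2) or (5). Assume that $\hat z_t\in\operatorname{int}(X\times U)$ and $\partial_u(V\circ f)(\hat z_t)\ne0$ for $t\le T+m$. Then there are $\beta$ and $z'$ such that, for every $N\ge1$, problem (18) is recursively feasible from $\hat x_0$. The closed loop satisfies (17), and
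$$\sum_{t<T}l_e(z_t)\le\sum_{t<T}l_e(\hat z_t)+1+N\big(\max_Zl_e-\min_Zl_e\big).$$

**Proof of Theorem 6:** Apply the implicit function theorem one step at a time. For small $\eta>0$, it gives a trajectory $z'$ from $\hat x_0$ with $V(x'_t)=V(\hat x_t)-\eta t$ for $t\le T+m$. Take $\eta$ so small that its cost over $[0,T)$ exceeds that of $\hat z$ by at most $1$. It passes the test with margin $\eta$ on this interval.

Let $t_0$ minimize $V(x'_t)$ over $[T,T+m)$, and use $\mu$ from time $t_0$ on. Under (2), the value $V(x'_{t_0})$ is no larger than any of its $m-1$ predecessors. Under (5), no such property is needed. In both cases, $z'$ satisfies (17) for any positive $\beta<\min\{\eta/\bar V,1-\rho_0\}$.

The rest is the usual shifting argument [2]. The reference is feasible at time $0$. A shifted solution followed by $u'_{t+N}$ remains feasible, because of the terminal conditions and the monotonicity of $F_t$. The optimal values $Q_t$ therefore satisfy
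$$Q_{t+1}\le Q_t-l_e(z_t)+l_e(z'_{t+N}).$$
Summation gives $\sum_{t<T}l_e(z_t)+Q_T\le\sum_{t<T+N}l_e(z'_t)$, which implies the bound. $\Box$

The trajectories used for the upper bounds in Theorems 4 and 5(ii) approach $M$ as $m$ grows. If $\mu$ exists and $\partial_u(V\circ f)\ne0$ on $M$, stabilizing MPC schemes therefore attain those bounds as $T\to\infty$, for all large $m$. By A3, other initial states are covered by switching the test on after $D$ steps.

## VII. Examples

### A. A plant with an explicit price

Identify the plane with $\mathbb C$, and consider the academic example
$$x^+=u,\qquad |x|,|u|\le2,\qquad V(x)=|x-\tfrac12|^2,$$
$$l_e(x,u)=|u-\omega x|^2+(|x|^2-1)^2,\qquad \omega=e^{2\pi i\alpha},\qquad \alpha=\tfrac{\sqrt5-1}2.$$
The set-point is $1/2$ and $S$ is the unit circle. Assumptions A1–A6 hold with $g^*=0$, $\lambda=0$ and $D=2$. Multiplying $x_t-\frac12$ by $(1-\eta)^t$ turns a trajectory passing (2) into one satisfying (1).

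Let $m\ge2$ and $\sigma=2\sin(\pi\langle m\alpha\rangle/m)$. Suppose $|x_t|^2$ has mean $r$ on an $m$-periodic orbit. Parseval's identity and Jensen's inequality bound its average cost below by $\sigma^2r+(r-1)^2$. A uniform rotation gives equality, so
$$P_m=\sigma^2-\sigma^4/4,\qquad G=4\pi^2.$$

The constant in (9) can also be computed. For a stationary minimizer, put
$$a_t=|x_t|^2-1,\qquad b_t=x_{t+1}-\omega x_t,\qquad y_t=x_{t+m}-x_t.$$
Let $\|\cdot\|_*$ be the root mean square, so that $\|a\|_*^2+\|b\|_*^2=\Delta_m$. Since $V_{t+m}=V_t$,
$$\operatorname{Re}y_t=a_{t+m}-a_t,\qquad y_{t+1}=\omega y_t+b_{t+m}-b_t.$$
The first identity gives $\|\operatorname{Re}y\|_*\le2\|a\|_*$. The real part of the second then gives $\|\operatorname{Im}y\|_*\le5.15\|a\|_*+2.97\|b\|_*$. Thus $\|y\|_*^2\le39.4\,\Delta_m$.

Replacing $x_m$ by $x_0$ closes the orbit and changes only $b_{m-1}$, to $b_{m-1}-y_0$. Taking expectations yields $mP_m\le(m+52)\Delta_m$. Table I lists the resulting bounds.

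**Table I.** Bounds on the price of the $m$-step constraint.

| $m$ | 8 | 9 | 55 | 56 |
|---|---|---|---|---|
| Lower bound | $2.5\cdot10^{-4}$ | $1.3\cdot10^{-2}$ | $4.4\cdot10^{-7}$ | $9.9\cdot10^{-4}$ |
| Upper bound | $2.0\cdot10^{-3}$ | $9.1\cdot10^{-2}$ | $8.7\cdot10^{-7}$ | $2.0\cdot10^{-3}$ |

Lengthening the window from 55 to 56 multiplies the unavoidable loss by more than 1000.

### B. Buildings with identical zones

Consider $n$ identical uncoupled zones, each satisfying A1–A4. Add their costs and their Lyapunov functions. Let zone $i$ follow the best $nm$-periodic orbit of a single zone, advanced by $im$ steps. After $m$ steps the zones have only exchanged states, so the total Lyapunov function is $m$-periodic.

The price for the whole building is therefore at most $nP_{nm}$. When $nm\ge D$, this is at most $B/m$, independently of $n$. It vanishes if the single-zone regime has a period dividing $nm$. With many identical zones, even monotonic decrease thus costs only $O(1/n)$ per zone.

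This also shows that A4 cannot be omitted from Theorem 2. Take two zones with optimal period two, and let $m$ be odd. The building satisfies A1–A3 and has price zero. By Theorem 3, its best $m$-periodic orbit has excess cost $(2\kappa_1+o(1))/m$.

## VIII. Conclusion

For a controllable system that is strictly dissipative with respect to an observable optimal regime, an $m$-step Lyapunov constraint costs asymptotically as much as operating with period $m$. The window should then be matched to the period or rotation number of the regime, and a longer window can be much worse. Averaging over several lags never improves on any one of them, whereas the window maximum removes the need for this matching. The prices describe the part of the transient cost that grows linearly with its duration. They all vanish when some steady state is optimal, and they do not describe short transients.
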